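# Knowledge in Iterated Immediate Snapshot Has Logarithmic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wait-free task solvability is undecidable, and its epistemic reading suggests that it is also undecidable whether agents ever acquire given knowledge by iterating immediate snapshots. We show that when the knowledge is given by a formula, the problem is tractable. Our language has distributed knowledge, common knowledge, next-round operators, and fixed points guarded by next-round operators. For $n+1$ agents and a finite input model, the truth of a formula of epistemic depth $k$ in a long execution depends only on the inputs, the last $\lceil\log_2k\rceil+n+2$ rounds, and who had heard of whom before them. Validity stops changing from round $\lceil\log_2k\rceil+2n+3$ on. For fixed $n$ and bounded alternation of fixed points, model checking takes polynomial time. For a fixed number of at least three agents with binary inputs, the round bound is optimal up to an additive constant, and there are $\Theta(k^{\log_2 f})$ states of knowledge of depth $k$, where $f$ is the number of one-round schedules. Without common knowledge, the complexity bound extends to every fixed protocol that iterates a set of snapshot patterns.

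## 1 Introduction

Goubault, Ledent and Rajsbaum [10] describe a distributed protocol by the way it transforms a simplicial model of epistemic logic. After $r$ rounds of immediate snapshot, an input model $\mathcal I$ becomes its $r$-fold chromatic subdivision $\mathcal I[\mathcal{IS}^r]$. A task is solvable when one of these models has a suitable morphism to the model of the task. This is undecidable, already for three agents [8]. In their conclusions, the authors infer that it is undecidable whether certain knowledge is gained in the multi-round model, and they leave the matter for further study.

We ask the question for knowledge that is written down as a formula. *Given $\varphi$, for which $r$ is $\varphi$ valid in $\mathcal I[\mathcal{IS}^r]$, and how much of an execution can $\varphi$ depend on?*

The agents remember everything, but a formula of depth $k$ sees only about the last $\log_2k$ rounds. Of the earlier rounds, it sees only who has heard of whom (Theorem 2). So the validity of $\varphi$ is settled after logarithmically many rounds, and the protocol complex at that point has polynomial size when the number of agents is fixed (Theorem 3). For three or more agents the rate is exact: on binary inputs, a formula of depth less than $2^{r+2}$ identifies any given execution among those of $r$ rounds (Theorem 4). Three such agents therefore have $\Theta(k^{\log_2 13})$ states of knowledge of depth $k$.

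The upper bounds come from the fact that snapshots are ordered by inclusion. This lets us merge any two consecutive indistinguishability steps into a single step one round earlier. A knowledge operator raises the depth of a property by one, while a next-round operator halves it. Hence a fixed point whose variable is guarded by a next-round operator stays at bounded depth, however it mixes the knowledge and ignorance of different agents. This part of the argument works for all snapshot protocols (Theorem 1).

**Related work.** For arbitrary finite-state systems with synchronous perfect recall, model checking linear-time epistemic logic is non-elementary, and it is undecidable with common knowledge [14]. Bozianu, Dima and Enea [3] obtain a decidable, non-elementary fragment of the epistemic $\mu$-calculus by forbidding fixed points that mix agents with incomparable observations. Recent elementary bounds also restrict the alternation of agents [2]. We restrict the protocol instead, and allow the agents to alternate freely.

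Communication patterns do not increase modal depth [5]. For formulas without common knowledge or fixed points, mere decidability of our question can therefore be obtained by the methods of epistemic planning [1, 16], with a bound that is a tower of exponentials in the depth. Castañeda et al. [6] use the fact that, for two agents, facets deep inside a subdivided edge agree up to bounded depth. The doubling of distances under subdivision is familiar from approximate agreement [12]. Our upper bounds show that a similar rate governs all formulas, including at the faces where several subdivided simplexes meet.

Goubault et al. [9] introduce a temporal epistemic logic for iterated protocols and give a sound axiomatization. Hoshino [13] decides the existence of logical obstructions for a single finite protocol. Nishimura [15] uses unguarded fixed points, which our results do not cover. We know of no earlier polynomial bound, or stabilization theorem for general formulas, in the iterated immediate snapshot model.

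## 2 A logic for iterated snapshots

Let $A$ be a set of $n+1\ge2$ agents. A *group* is a non-empty subset of $A$. Throughout, $\mathcal I$ is a finite simplicial model [10]: a pure $n$-dimensional complex, properly colored by $A$, whose vertices carry atomic propositions. We write $\ell(X)$ for the atoms of a facet $X$, and $X\sim_BY$ when the facets $X,Y$ share their vertices of all colors in $B$.

**Protocols.** A *snapshot pattern* is a map $\gamma$ from agents to groups such that $a\in\gamma(a)$ and the sets $\gamma(a)$ form a chain under inclusion. Agent $a$ reads the states of the agents in $\gamma(a)$. We put $\gamma(B)=\bigcup_{a\in B}\gamma(a)$; these sets form the same chain. A *snapshot protocol* is a non-empty set $\Gamma$ of snapshot patterns.

The *immediate snapshot* protocol $\mathcal{IS}$ has one pattern for each ordered partition of $A$ into blocks. In it, $\gamma(a)$ is the union of the blocks up to and including that of $a$, so $\gamma(\gamma(B))=\gamma(B)$. We write $f=|\mathcal{IS}|$, which is $3,13,75$ for $2,3,4$ agents.

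A *schedule* is a word $w=\gamma_1\cdots\gamma_r\in\Gamma^*$. The agents that $B$ has heard of in $w$ form the group
$$w(B)=\gamma_1(\gamma_2(\cdots\gamma_r(B)\cdots)).$$
Indistinguishability relates schedules of equal length. The empty schedule $\varepsilon$ is related to itself, and $u\gamma\sim_Bu'\gamma'$ holds iff $\gamma,\gamma'$ agree on every agent of $B$ and $u\sim_{\gamma(B)}u'$. This is an equivalence relation, it becomes finer as $B$ grows, and $w\sim_Bw'$ implies $w(B)=w'(B)$. For $|v|=|v'|$, induction gives
$$uv\sim_Bu'v'\quad\text{iff}\quad v\sim_Bv'\ \text{ and }\ u\sim_{v(B)}u'.\tag{1}$$

An *execution* is a pair $e=(X,w)$ of an input facet and a schedule. Its length is $|w|$, and $e\gamma=(X,w\gamma)$. We put $(X,w)\sim_B(X',w')$ iff $w\sim_Bw'$ and $X\sim_{w(B)}X'$. This is the usual full-information semantics. For $\Gamma=\mathcal{IS}$, the executions of length $r$ are the facets of $\mathcal I[\mathcal{IS}^r]$.

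**Syntax and semantics.** Formulas are given by
$$\varphi::=p\mid Z\mid\neg\varphi\mid\varphi\wedge\varphi\mid D_B\varphi\mid C_B\varphi\mid[\gamma]\varphi\mid\mu Z.\varphi ,$$
where $|B|\ge2$ in $C_B$. In $\mu Z.\varphi$, each free occurrence of $Z$ in $\varphi$ must be positive and *guarded*, that is, in the scope of some $[\gamma]$ inside $\varphi$. Bound variables are distinct, and a *sentence* has no free variable. We write $K_a$ for $D_{\{a\}}$, and $\mathcal L_K$ for the formulas built from atoms, Boolean connectives and the $K_a$.

Formulas denote sets of executions. An atom $p$ holds at $(X,w)$ if $p\in\ell(X)$. The operator $D_B$ quantifies over the $\sim_B$-class, and $C_B$ over the executions reachable by steps $\sim_a$ with $a\in B$. The formula $[\gamma]\varphi$ holds at $e$ if $\varphi$ holds at $e\gamma$, and $\mu$ is the least fixed point. A sentence is *valid* in $\mathcal I[\mathcal{IS}^r]$ if it holds at all executions of length $r$.

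**Depth.** Take the syntax tree of a sentence, add an edge from each occurrence of a variable to its binder, and delete the edges from $[\gamma]\psi$ to $\psi$. By guardedness this graph is acyclic. Let $h(\psi)$ be the largest number of $D$ operators on a path starting at $\psi$. In particular,
$$h([\gamma]\psi)=0,\qquad h(D_B\psi)=h(\psi)+1,\qquad h(Z)=h(\mu Z.\psi)=h(\psi).$$
The *depth* of the sentence is the maximum of $h$. It is at most the length of the sentence, and on $\mathcal L_K$ it is the usual modal depth.

**Example 1.** The sentence $\mu Z.\,\varphi\vee\bigwedge_\gamma[\gamma]Z$ says that $\varphi$ eventually holds on every continuation. The other CTL operators are similar. The sentence $\mu Z.\,p\vee K_a\neg K_b\neg\bigvee_\gamma[\gamma]Z$ has depth $2$, although its unfoldings alternate $a$ and $b$ without bound.

## 3 Knowledge under snapshot protocols

In this section $\Gamma$ is any snapshot protocol. We split a schedule into a prefix and a suffix of logarithmic length. We first describe what must be kept of the prefix.

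### 3.1 Summarizing a prefix

We define an equivalence $\approx_B$ on schedules of arbitrary lengths, by downward induction on $|B|$. Let $u\approx_Bu'$ hold when

- $u(B)=u'(B)$, and
- for every $B'\supsetneq B$, the $\sim_B$-classes of $u$ and $u'$ meet the same $\approx_{B'}$-classes.

By induction, $\approx_B$ has finitely many classes. Note that $u\sim_Bu'$ implies $u\approx_Bu'$.

**Lemma 1.**

1. *If $u\approx_{B_0}u'$ and $B_0\subseteq B_1\subseteq\dots\subseteq B_m$, there is $u''\sim_{B_0}u'$ with $u\approx_{B_i}u''$ for all $i$.*
2. *If $u\approx_{\gamma(B)}u'$, then $u\gamma\approx_Bu'\gamma$.*

*Proof.* For item 1, start with $u_0=u'$. Given $u\approx_{B_i}u_i$, the definition provides $u_{i+1}\sim_{B_i}u_i$ with $u\approx_{B_{i+1}}u_{i+1}$. Then $u_m\sim_{B_i}u_i$ for every $i$, so $u''=u_m$ works.

For item 2, use downward induction on $|B|$. Clearly $(u\gamma)(B)=(u'\gamma)(B)$. Let $B'\supsetneq B$ and $u_1\gamma_1\sim_Bu\gamma$. Then $u_1\approx_{\gamma(B)}u'$ and $\gamma(B)=\gamma_1(B)\subseteq\gamma_1(B')$. Item 1 gives $u_1'\sim_{\gamma(B)}u'$ with $u_1\approx_{\gamma_1(B')}u_1'$. Thus $u_1'\gamma_1\sim_Bu'\gamma$, and $u_1\gamma_1\approx_{B'}u_1'\gamma_1$ by induction. The other direction is symmetric. ∎

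### 3.2 Each round halves the depth

Lemma 1 can match a chain of groups. We now show that a bounded number of epistemic steps in a long suffix involves only a chain.

A *walk* of length $m\ge1$ from a schedule $v$ is a sequence
$$v=v_0\sim_{G_1}v_1\sim_{G_2}\cdots\sim_{G_m}v_m.$$
The *support* of step $i$ is $v_{i-1}(G_i)=v_i(G_i)$. Let $N_j(v)$ be the set of groups $B$ such that some walk of length at most $j$ from $v$ has $B$ as a support, with $B$ contained in all its other supports. Thus $N_0(v)=\emptyset$, and $N_j(v)$ grows with $j$.

For immediate snapshots, $v$ is a facet of a subdivided simplex. Then $N_j(v)$ lists the faces of the simplex that can be reached in $j$ steps without first meeting a face that does not contain them.

**Lemma 2.**

1. *Let $v\sim_Gv_1$. Then $v(G)$ belongs to $N_1(v)$ and $N_1(v_1)$. If $B\in N_j(v_1)$ and $B\subseteq v(G)$, then $B\in N_{j+1}(v)$.*
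2. *If $B\in N_j(v)$, then $\gamma(B)\in N_j(\gamma v)$.*
3. *$N_{2j}(v\gamma)\subseteq N_j(v)$.*
4. *If $|v|=s\ge1$ and $j\le2^{s-1}$, then $N_j(v)$ is a chain.*

*Proof.* Item 1 follows by using the step $v\sim_Gv_1$, alone or in front of a walk. For item 2, put $\gamma$ in front of every schedule of a walk. This applies the monotone map $\gamma$ to all its supports.

For item 3, consider a walk $v_0\gamma_0\sim_{G_1}\cdots\sim_{G_{2j}}v_{2j}\gamma_{2j}$ from $v\gamma$. A shorter walk can be padded with trivial steps $\sim_A$. Put $T_i=\gamma_{i-1}(G_i)=\gamma_i(G_i)$. Then $v_{i-1}\sim_{T_i}v_i$, and the support of step $i$ is $v_{i-1}(T_i)=v_i(T_i)$.

The groups $T_{2l-1}$ and $T_{2l}$ are both values of $\gamma_{2l-1}$, so they are comparable. Let $U_l$ be the smaller one. Then
$$v_0\sim_{U_1}v_2\sim_{U_2}\cdots\sim_{U_j}v_{2j}$$
is a walk from $v$. Its $l$-th support is $v_{2l-1}(U_l)$, the smaller of the supports of steps $2l-1$ and $2l$. So a least support of the original walk is a least support of the new one.

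For item 4, apply item 3 a total of $s-1$ times. We get $N_j(v)\subseteq N_1(\delta)$, where $\delta$ is the first pattern of $v$. The members of $N_1(\delta)$ are the sets $\delta(G)$, which form a chain. ∎

Fix $k\ge1$ and put $s=\lceil\log_2k\rceil+2$, so that $2k\le2^{s-1}$. Fix also a threshold $R\ge s$.

**Definition 1.** For $0\le j\le2k$, write $e\equiv_je'$ if $e=e'$, or if both executions have length at least $R$ and
$$e=(X,uv),\qquad e'=(X,u'v),\qquad |v|=s,\qquad u\approx_Bu'\ \text{ for all }B\in N_j(v).$$
A set of executions is *$j$-stable* if it is a union of $\equiv_j$-classes.

Each $\equiv_j$ is an equivalence with finitely many classes. A $j$-stable set is $j'$-stable for $j\le j'\le2k$.

**Lemma 3.**

1. *If $j<2k$ and $S$ is $j$-stable, then $D_GS$ is $(j+1)$-stable.*
2. *If $j\le k$ and $e\equiv_je'$, then $e\gamma\equiv_{2j}e'\gamma$. Hence $[\gamma]S$ is $j$-stable whenever $S$ is $2j$-stable.*

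*Proof.* In both parts we may assume that $e=(X,uv)$ and $e'=(X,u'v)$ are as in the display of Definition 1.

For item 1, suppose $e\equiv_{j+1}e'$ and $e_1=(X_1,u_1v_1)\sim_Ge$, with $|v_1|=s$. We need $e_1'\sim_Ge'$ with $e_1\equiv_je_1'$. Put $B_0=v(G)$. Since $B_0\in N_{j+1}(v)$, we have $u_1\sim_{B_0}u\approx_{B_0}u'$.

By Lemma 2, $N_{j+1}(v_1)$ is a chain that contains $B_0$ and includes $N_j(v_1)$. Lemma 1 gives $u_1'\sim_{B_0}u'$ such that $u_1\approx_Bu_1'$ for every $B\supseteq B_0$ in this chain. Every other $B\in N_j(v_1)$ is contained in $B_0$, so it belongs to $N_{j+1}(v)$. For such a $B$,
$$u_1\sim_Bu\approx_Bu'\sim_Bu_1'.$$
Hence $e_1'=(X_1,u_1'v_1)$ satisfies $e_1\equiv_je_1'$. Finally, $X_1\sim_{u(B_0)}X$ and $u(B_0)=u'(B_0)$, so $e_1'\sim_Ge'$ by (1).

For item 2, write $v=\delta y$ with $\delta\in\Gamma$. The new executions have prefixes $u\delta,u'\delta$ and common suffix $y\gamma$. Let $B\in N_{2j}(y\gamma)$. By Lemma 2, $B\in N_j(y)$, and so $\delta(B)\in N_j(v)$. Thus $u\approx_{\delta(B)}u'$, and Lemma 1 gives $u\delta\approx_Bu'\delta$. ∎

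### 3.3 Model checking

Common knowledge will be handled through the following condition.

> **(C)** For every $2k$-stable set $S$ and every group $B$ with $|B|\ge2$, the set $C_BS$ is $0$-stable.

**Proposition 1.** *Let $\varphi$ be a sentence of depth at most $k$. Assume that $\varphi$ has no common knowledge operator, or that (C) holds. Then $\varphi$ defines a $2k$-stable set.*

*Proof.* We prove the following by induction on subformulas $\psi$: if each free variable $Z$ denotes a $(k+h(Z))$-stable set, then $\psi$ denotes a $(k+h(\psi))$-stable set.

Atoms, variables and Boolean connectives are immediate. The case of $D_B$ is Lemma 3(1), and the case of $C_B$ is (C). For $[\gamma]\psi$, the set denoted by $\psi$ is $2k$-stable, so Lemma 3(2) gives a $k$-stable set.

For $\mu Z.\psi$, we have $h(Z)=h(\psi)$. The finite approximants, starting from $\emptyset$, are therefore all $(k+h(\psi))$-stable. There are finitely many such sets, so the approximants reach the least fixed point. ∎

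Suppose now that $L\ge R$, and that each execution $e$ of length $L+1$ is assigned an execution $\rho(e)\equiv_{2k}e$ of length at most $L$. Let $\mathcal M$ be the finite Kripke structure on the executions of length at most $L$, with the same atoms and epistemic relations. The $\gamma$-successor of $e$ in $\mathcal M$ is $e\gamma$ if $e$ has length less than $L$, and $\rho(e\gamma)$ otherwise.

**Proposition 2.** *Under the hypotheses of Proposition 1, $\varphi$ holds at $(X,w)$ iff it holds in $\mathcal M$ at the state reached from $(X,\varepsilon)$ by following $w$.*

*Proof.* In the induction of Proposition 1, the value of each subformula in $\mathcal M$ is the restriction of its true value. Indeed, epistemic relations preserve length, a $2k$-stable set does not separate $e$ from $\rho(e)$, and the approximants of fixed points correspond step by step.

By Lemma 3(2), $e\equiv_{2k}e'$ implies $e\gamma\equiv_{2k}e'\gamma$. So the state reached along $w$ is $\equiv_{2k}$-equivalent to $(X,w)$, and Proposition 1 applies. ∎

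**Theorem 1.** *Fix the agents and a snapshot protocol $\Gamma$. Given a finite input model, an execution $e$ and a sentence $\varphi$ without common knowledge, deciding $e\models\varphi$ reduces in polynomial time to evaluating $\varphi$ on a finite Kripke structure. It takes polynomial time for bounded alternation depth of fixed points, and quasi-polynomial time in general.*

*Proof.* Let $k\ge1$ be the length of $\varphi$, which bounds its depth. Let $\approx$ be the intersection of all the $\approx_B$, and let $c$ be its number of classes. By Lemma 1(2), $\approx$ is preserved by appending a pattern. A word of length $c$ has two equivalent prefixes, so it is equivalent to a shorter word. These replacements form a finite table that depends only on $\Gamma$.

Take $R=s$ and $L=s+c-1$, and let $\rho$ apply the table to the first $c$ patterns. Since $L=\log_2k+O(1)$, the structure $\mathcal M$ can be built in polynomial time. Now use Proposition 2. The time bounds are the standard ones for the $\mu$-calculus on finite structures [7, 4]. ∎

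## 4 Knowledge under immediate snapshots

From now on $\Gamma=\mathcal{IS}$. We make the summary of a prefix explicit, establish (C), and prove matching lower bounds.

### 4.1 Logarithmic memory

Write $H_i(u,B)=y(B)$, where $y$ is the suffix of $u$ of length $i$. These groups grow with $i$, and they depend only on the $\sim_B$-class of $u$.

**Lemma 4.** *Let $|u|,|u'|\ge n$. If $u(B)=u'(B)$ and $H_i(u,B)=H_i(u',B)$ for all $i\le|A\setminus B|$, then $u\approx_Bu'$.*

*Proof.* We use downward induction on $|B|$, the case $B=A$ being trivial. Let $t=|A\setminus B|\ge1$ and $B'\supsetneq B$. The hypotheses are symmetric, and they survive replacing $u$ by any member of its $\sim_B$-class. So it suffices to find $u''\sim_Bu'$ with $u\approx_{B'}u''$.

Put $H_i=H_i(u,B)$, $J_i=H_i(u,B')$, $H_i'=H_i(u',B)$ and $r=|u'|$. We have $H_i\subseteq J_i$, and each pattern is monotone and idempotent on groups. Hence
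$$J_i\subseteq H_{i+1}\ \Longrightarrow\ J_l=H_l\ \text{ for all }l>i.\tag{2}$$
Define $L_i=J_i$ for $i<t$. For $t\le i\le r$, define
$$L_i=\begin{cases}H_i'\cup J_{t-1}&\text{if }u(B')=u(B),\\ u(B')&\text{otherwise.}\end{cases}$$
The $L_i$ grow from $L_0=B'$ to $L_r=u(B')$, and $H_i'\subseteq L_i$. We claim that, for $i<r$,
$$L_i\subseteq H'_{i+1}\ \Longrightarrow\ L_{i+1}=H'_{i+1}.\tag{3}$$
For $i+1<t$, this follows from (2). Let $i+1\ge t$. In the first case of the definition, (3) holds because $J_{t-1}\subseteq L_i$. In the second case its premise is false. For $i=t-1$, the premise would give $u(B')=u(B)$ by (2). For $i\ge t$, it would give $u(B')\subseteq u'(B)=u(B)$.

Consider the $(i+1)$-th pattern from the end of $u'$. The group $H'_{i+1}$ is a union of its first blocks. Keep those blocks, and replace the rest by $L_{i+1}\setminus H'_{i+1}$ followed by $A\setminus L_{i+1}$, omitting empty blocks. Let $u''$ be the result of doing this for every $i<r$.

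The new pattern agrees with the old one on the agents of $H_i'$, so $u''\sim_Bu'$. It also sends $L_i$ to $L_{i+1}$: either $L_i$ meets $L_{i+1}\setminus H'_{i+1}$, or $H_i'\subseteq L_i\subseteq H'_{i+1}$ and (3) applies. Thus $H_i(u'',B')=L_i$ for all $i$. Since $|A\setminus B'|\le t-1$, the induction hypothesis gives $u\approx_{B'}u''$. ∎

**Lemma 5.** *For every non-empty schedule $x$ and every $r\ge n+1$, there is a schedule $x'$ of length $r$ with $x'(a)=x(a)$ for all $a$.*

*Proof.* The sets $x(a)$ are values of the first pattern of $x$. They therefore form a chain $B_1\subsetneq\dots\subsetneq B_m=A$, with $m\le n+1$. Let $P_i=\{a:x(a)=B_i\}\subseteq B_i$. For $1\le j\le m$, let $\delta_j$ have the blocks
$$P_1,\ \dots,\ P_{j-1},\quad B_j\setminus(P_1\cup\dots\cup P_{j-1}),\quad B_{j+1}\setminus B_j,\ \dots,\ B_m\setminus B_{m-1}.$$
We claim that after $\delta_1\cdots\delta_j$, each agent in the $i$-th block of $\delta_j$ has heard of exactly $B_i$. This is clear for $j=1$. It persists because the first $i$ blocks of $\delta_{j+1}$ lie within the first $i$ blocks of $\delta_j$, and their $i$-th blocks meet.

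The blocks of $\delta_m$ are $P_1,\dots,P_m$, and repeating $\delta_m$ changes nothing. Take $x'=\delta_1\cdots\delta_m\delta_m^{\,r-m}$. ∎

The next lemma is a form of the well-known connectivity of the chromatic subdivision [11]. Two facets are *$B$-connected* if they are joined by steps $\sim_a$ with $a\in B$.

**Lemma 6.** *Let $|B|\ge2$. Two executions of equal length are $B$-connected iff their input facets are.*

*Proof.* By induction it suffices to treat one round, over an arbitrary model. If $(X,\gamma)\sim_a(X',\gamma')$, then $X\sim_aX'$. If $X\sim_aX'$, then $(X,\gamma)\sim_a(X',\gamma)$ for any $\gamma$ with first block $\{a\}$.

It remains to connect the executions over one facet. Splitting a block $P$ into $\{c\}$ followed by $P\setminus\{c\}$ changes only the view of $c$, so some agent of $B$ does not notice it. Such splits lead from every ordered partition to a partition into singletons. They also lead from the one-block partition to every partition into singletons. ∎

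For $k\ge1$, put
$$m(k)=\lceil\log_2k\rceil+n+2,\qquad R(k)=\lceil\log_2k\rceil+2n+3.$$

**Theorem 2 (logarithmic memory).** *Let $(X,xy)$ and $(X,x'y)$ be immediate snapshot executions with $|y|=m(k)$ and $|x|,|x'|\ge n+1$. If $x(a)=x'(a)$ for all agents $a$, then the two executions satisfy the same sentences of depth at most $k$.*

*Proof.* Take $R=R(k)$ in Definition 1, and write $y=y_0v$ with $|y_0|=n$ and $|v|=s$. Lemma 4 gives $xy_0\approx_Bx'y_0$ for every $B$. So the two executions are $\equiv_{2k}$-equivalent. Together with Lemma 5, this also shows:

> $(*)$ If $r,r'\ge R$, every execution of length $r$ is $\equiv_{2k}$-equivalent to one of length $r'$ with the same input facet.

By Proposition 1, it remains to check (C). Let $S$ be $2k$-stable. By Lemma 6, $(X,w)\in C_BS$ iff $S$ contains every execution of length $|w|$ whose input facet is $B$-connected to $X$. By $(*)$, for $|w|\ge R$ this condition depends only on $X$. Thus $C_BS$ is $0$-stable. ∎

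**Theorem 3.** *Let $\varphi$ be a sentence of depth at most $k$, possibly with common knowledge.*

1. *Either $\varphi$ is valid in $\mathcal I[\mathcal{IS}^r]$ for all $r\ge R(k)$, or it is valid for no such $r$.*
2. *For fixed $n$, one can decide whether a given execution satisfies $\varphi$, and compute the finite or cofinite set of $r$ for which $\varphi$ is valid in $\mathcal I[\mathcal{IS}^r]$. The time is polynomial in the size of the input for bounded alternation depth of fixed points, and quasi-polynomial in general.*

*Proof.* Item 1 follows from $(*)$ and Proposition 1. For item 2, we may take $k$ to be at most the length of $\varphi$. Apply Proposition 2 with $L=R(k)$, where $\rho$ replaces the first $n+2$ patterns by $n+1$ patterns as in Lemma 5.

The structure $\mathcal M$ has $O(k^{\log_2f})$ states per input facet. Each $C_B$ is an ordinary modality for a relation computable in polynomial time. Evaluate $\varphi$ on $\mathcal M$ as in Theorem 1. This gives its validity in every round up to $R(k)$, and item 1 gives the rest. ∎

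### 4.2 Matching lower bounds

In this subsection $n\ge2$, and $\mathcal I$ is the binary input model. Its facets are all the assignments of bits to the agents, and $p_{a,i}$ says that $a$ has input $i$. Its complex is an $n$-sphere.

Recall the vertex description of one round [11]. The vertices of $M[\mathcal{IS}]$ are the pairs $(x,\sigma)$, where $\sigma$ is a face of $M$ and $x\in\sigma$. Distinct vertices $(x,\sigma)$ and $(y,\tau)$ are adjacent iff, up to exchanging them, either $\sigma=\tau$, or $\sigma\subsetneq\tau$ and $y\notin\sigma$. We identify a vertex $x$ of $M$ with $(x,\{x\})$.

For a set $T$ of vertices of a complex, $T^{+l}$ is the set of vertices at distance at most $l$ from $T$ in that complex, and $T^+=T^{+1}$. For a set $T$ of vertices of $M$, put
$$\langle T\rangle_0=T,\qquad \langle T\rangle_1=\{(x,\sigma):\sigma\subseteq T\},\qquad\langle T\rangle_{m+1}=\langle\langle T\rangle_m\rangle_1.$$
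So $\langle T\rangle_m$ is a set of vertices of $M[\mathcal{IS}^m]$. This operation preserves intersections and fixes singletons.

**Lemma 7.** *If $T\subseteq S\subseteq\langle T\rangle_m$, then $T^+\subseteq S^{+2^m}\subseteq\langle T^+\rangle_m$. Here $T^+$ is taken in $M$, and $S^{+2^m}$ in $M[\mathcal{IS}^m]$.*

*Proof.* Adjacent vertices of $M$ lie in a facet $X$ with a third vertex $z$, and both are adjacent to $(z,X)$. So one round at most doubles distances, which gives the first inclusion.

For the second, take vertices $(x,\sigma),(y,\tau),(z,\upsilon)$ with $\sigma\subseteq T$, where consecutive ones are equal or adjacent. Then $\tau$ meets $T$. The larger of $\tau$ and $\upsilon$ is thus a face meeting $T$, so $\upsilon\subseteq T^+$. Iterating gives $(\langle T\rangle_1)^{+2l}\subseteq\langle T^{+l}\rangle_1$. The claim follows by induction on $m$. ∎

A set $S$ of vertices of $\mathcal I[\mathcal{IS}^r]$ is *$d$-definable* if, for each agent $a$, some $\varphi_a\in\mathcal L_K$ of depth at most $d$ holds in exactly the facets whose $a$-vertex is in $S$. Such sets are closed under intersection. Moreover, $S^+$ is $(d+1)$-definable, by the formulas $\neg K_a\neg\bigvee_b\varphi_b$. The vertex of $\mathcal I$ with color $a$ and input $i$ is $1$-definable, by
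$$p_{a,i}\wedge\bigwedge_{b\ne a}(\neg K_ap_{b,0}\wedge\neg K_ap_{b,1}).$$

**Theorem 4.** *For at least three agents with binary inputs, each facet of $\mathcal I[\mathcal{IS}^r]$ is the only facet of that model satisfying some formula of $\mathcal L_K$ of depth less than $2^{r+2}$.*

*Proof.* Let $j<r$, $M=\mathcal I[\mathcal{IS}^j]$ and $m=r-j-1$. Suppose every vertex of $M$ is $d$-definable in $\mathcal I[\mathcal{IS}^r]$. We show that every vertex of $M[\mathcal{IS}]$ is $(d+4\cdot2^m)$-definable. Summing over $j$ then defines every vertex, and hence every facet, with depth at most $1+4(2^r-1)$.

Call a set $T$ of vertices of $M[\mathcal{IS}]$ *$d$-approximable* if $T\subseteq S\subseteq\langle T\rangle_m$ for some $d$-definable $S$. These sets are closed under intersection, and a $d$-approximable singleton is $d$-definable. By Lemma 7, passing from $T$ to $T^+$ adds $2^m$ to the depth. It therefore suffices to obtain each new vertex $(x,\sigma)$, with $|\sigma|\ge2$, from the vertices of $M$ using intersections and at most four nested operations $^+$.

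All neighborhoods below are taken in $M[\mathcal{IS}]$. For a vertex $y$ of $M$, we have $y^+=\{y\}\cup\{(z,\tau):y\in\tau,\ z\ne y\}$. Put
$$W=\bigcap_{y\in\sigma\setminus\{x\}}y^+.$$
This set consists of the pairs $(z,\tau)$ with $\tau\supseteq\sigma\setminus\{x\}$ and $z\notin\sigma\setminus\{x\}$, together with $y$ when $\sigma=\{x,y\}$.

*Case 1: $\sigma$ is a facet.* Then $|\sigma|\ge3$, so each $(z,\tau)\in W$ has $\tau=(\sigma\setminus\{x\})\cup\{z\}$, which is a facet. If $(z,\tau)\in x^{+2}$, then $\tau$ is comparable with a face containing $x$. Hence $x\in\tau$, which forces $(z,\tau)=(x,\sigma)$. Conversely, $(x,\sigma)$ is adjacent to $(y,\sigma)\in x^+$ for $y\in\sigma\setminus\{x\}$. Thus
$$\{(x,\sigma)\}=W\cap x^{+2}.$$

*Case 2: $\sigma$ is not a facet.* Let $Q$ be the intersection of the sets $(z,X)^+$, over all facets $X\supset\sigma$ and all $z\in X\setminus\sigma$. By Case 1, this uses three nested operations. The set $(z,X)^+$ consists of the pairs $(y,\tau)$ with $\tau=X$ or $\tau\subseteq X\setminus\{z\}$. Since $M$ is a triangulated sphere, at least two facets contain $\sigma$. Therefore $Q=\{(y,\tau):\tau\subseteq\sigma\}$. We claim that
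$$\{(x,\sigma)\}=W\cap Q\cap(Q\cap x^+)^+.$$
The vertex $(x,\sigma)$ belongs to the right side, as it is adjacent to $(y,\sigma)\in Q\cap x^+$ for $y\in\sigma\setminus\{x\}$. The only other possible member of $W\cap Q$ is $y$, when $\sigma=\{x,y\}$. In that case $Q\cap x^+=\{x,(y,\sigma)\}$, and neither of these vertices is equal or adjacent to $y$. ∎

A *state of knowledge of depth $k$* is a class of executions, of any lengths, under agreement on all sentences of depth at most $k$.

**Corollary 1.** *Fix $n\ge2$ and binary inputs.*

1. *There are $\Theta(k^{\log_2f})$ states of knowledge of depth $k$. The same holds if only formulas of $\mathcal L_K$ are used.*
2. *The threshold $R(k)$ of Theorem 3 is optimal up to an additive constant, already for $\mathcal L_K$.*

*Proof.* By $(*)$ and Proposition 1, every state contains an execution of length at most $R(k)$. This gives the upper bound. For $k\ge4$ and $r=\lfloor\log_2k\rfloor-2$, Theorem 4 separates all $2^{n+1}f^r$ executions of length $r$. This gives the lower bound.

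For item 2, let $x,x'$ be the two vertices of $\mathcal I$ of one color. They are at distance $2$ in $\mathcal I$. By Lemma 7, their distance in $\mathcal I[\mathcal{IS}^r]$ is greater than $2^r$ and at most $2^{r+1}$. A formula of depth $k$, independent of $r$, says that no vertex of the current facet lies in $\{x\}\cap\{x'\}^{+(k-1)}$. It is not valid when $2^{r+1}\le k-1$, and it is valid when $2^r\ge k-1$. ∎

### 4.3 Applications

**Logical obstructions.** A *positive* formula is built from literals with $\wedge$, $\vee$, $D_B$ and $C_B$. It is an *$r$-round obstruction* to a task $\mathcal T$ if it is valid in the task model $\mathcal I[\mathcal T]$ but not in $\mathcal I[\mathcal{IS}^r]$. The knowledge gain theorem says that a positive formula true at the image of a facet under a morphism is true at that facet ([10]; see [15, Theorem 2.1] for this language). So an $r$-round obstruction rules out an $r$-round solution.

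**Corollary 2.** *If a task has an $r$-round obstruction of depth at most $k$ for one $r\ge R(k)$, it is unsolvable in any number of rounds. Thus, for a solvable task, an $r$-round obstruction of depth at most $k$, with $k\ge1$, requires $k>2^{r-2n-3}$.*

*Proof.* By Theorem 3, the formula is an obstruction for all large numbers of rounds. A solution in fewer rounds would extend to these by ignoring the extra rounds. For a solvable task we therefore have $r<R(k)$, which is the stated inequality. ∎

**Tasks and formulas.** Three-agent task solvability is undecidable [8]. By Theorem 3, no algorithm can therefore turn a task into a finite input model and a sentence of our language that becomes valid in some round exactly when the task is solvable. The undecidability discussed in [10] concerns the existence of a morphism. It does not carry over to the question of whether a given sentence is eventually known.

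## 5 Conclusions

For a fixed number of agents, we have reduced the infinite family of immediate snapshot protocol complexes, up to depth $k$, to a structure of size polynomial in $k$. For at least three agents with binary inputs, its size has the optimal order. The reduction respects common knowledge and guarded fixed points, and it decides whether a given sentence is ever valid.

Several questions remain. Our proof needs a next-round operator inside every fixed-point cycle, except for common knowledge, which has its own argument. We do not know whether validity stabilizes for the unguarded epistemic $\mu$-calculus, or for common knowledge relativized to a formula. We have also treated common knowledge only for $\mathcal{IS}$. Other snapshot protocols can disconnect the protocol complex, and Lemma 6 then has to be replaced.
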